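\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cK}{\mathcal K}
\newcommand{\cX}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\ba}{\mathbf a}
\newcommand{\be}{\mathbf e}
\newcommand{\bff}{\mathbf f}

\begin{document}

\title{Worst-case convergence analysis of the relaxed inertial alternating
minimization algorithm for stable principal component pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}
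\maketitle

\noindent\textbf{Abstract.}
Yang, Tang and Peng proved the convergence of a relaxed inertial three-block
alternating minimization algorithm (AMA) and applied it to stable principal
component pursuit (SPCP). We determine how slow the convergence can be on this
application. Let the data matrix be $m\times m$, let $\beta_1,\beta_2$ be the
weights of the nuclear norm and the $\ell_1$ norm, and put
$N=\min\{m,(m\beta_2/\beta_1)^2\}$. Suppose that
$12\le\beta_1/\beta_2\le\max\{\sqrt m,m/24\}$, which includes the standard
ratio $\sqrt m$ for $m\ge144$. For any fixed admissible bounds on the penalty,
relaxation and inertial parameters, we construct a data matrix with a unique
solution on which every run from zero within these bounds has error of exact
order $k^{-1/(p-2)}$, where $p\ge2^{N/64}$. Conversely, the error is
$O(k^{-1/(2^N-2)})$ for every data matrix. Hence the worst-case convergence
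exponent is $2^{-\Theta(N)}$, with or without admissible relaxation and
inertia. The same results hold for the direct three-block ADMM with penalty
below $\sqrt3$ and the noise block updated last.

\section{Introduction}

Separating a data matrix into a low-rank part, a sparse part and noise is a
basic task in image processing and data analysis. Its standard convex model is
the stable principal component pursuit (SPCP) \cite{Zhou2010},
\begin{equation}\label{spcp}
\min_{Z,L,S}\ \tfrac12\|Z\|^2+\beta_1\|L\|_*+\beta_2\|S\|_1
\quad\textrm{s.t.}\quad Z+L+S=b,
\end{equation}
where $b\in\mathbb R^{m\times m}$, $\beta_1,\beta_2>0$, and the three norms are
the Frobenius, nuclear and entrywise $\ell_1$ norms. The usual choice of
weights is $\beta_2=\beta_1/\sqrt m$ \cite{Candes2011,Zhou2010}.

Problem \eqref{spcp} has three blocks, one of which is strongly convex. For
such problems Davis and Yin \cite{DY} extended the alternating minimization
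algorithm (AMA) of Tseng \cite{Tseng} to three blocks. Yang, Tang and Peng
\cite{YTP} added relaxation and inertia, and proved that all three blocks
converge, without a rate. On random instances of \eqref{spcp} with $m\le500$,
their tuned algorithm stops after a few dozen iterations. Lin, Ma and Zhang
\cite{LMZ} studied the direct three-block alternating direction method of
multipliers (ADMM) on a class of problems that contains \eqref{spcp}.

One may therefore hope to strengthen the theorem of \cite{YTP} to linear
convergence on SPCP, or at least to a rate $O(k^{-a})$ with an exponent $a>0$
independent of $m$. The structure looks favourable, since all constraint
operators are identities and the dual problem is strongly convex. Indeed, the
results of \cite{DY} for three-block AMA give such a rate for the multiplier
and for $Z$. They do not give one for $L$ and $S$, which are the outputs of
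interest, and the linear convergence theorem of \cite{DY} needs a Lipschitz
condition that fails here.

Rates for $L$ and $S$ are tied to error bounds. Zhou and So \cite{ZS} proved a
Lipschitz error bound for nuclear norm regularization under strict
complementarity, and showed that it can fail otherwise. For semidefinite
systems, Sturm \cite{Sturm} proved an error bound with exponent $2^{-d}$, where
$d$ is the singularity degree. Tanigawa \cite{Tanigawa} showed that $d$ can
grow linearly with the dimension in positive semidefinite matrix completion.
Sturm's bound gives the rate $O(k^{-1/(2^{d+1}-2)})$ for alternating
projections \cite{DLW}. Ochiai, Sekiguchi and Waki \cite{OSW} proved that this
rate is attained by certain $3\times3$ problems with $d=2$, and that other
problems with $d=2$ converge faster. Kang and Yang \cite{KY} study slow regions
of first-order methods for conic programs by perturbing the data.

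The degenerate examples in these works rely on a specially chosen linear map or
pattern of entries. In \eqref{spcp} there is no such freedom: once the weights
are given, only $b$ can be chosen. Moreover, a bad error bound does not by
itself slow down the trajectory from a prescribed starting point. To our
knowledge, no sublinear lower bound was known for these methods on SPCP.

In this paper we show that both hopes are false. Put
\begin{equation}\label{N}
\kappa=\beta_1/\beta_2,\qquad N=\min\{m,\ m^2/\kappa^2\}.
\end{equation}
Under the parameter conditions of Section 3, which include those of
\cite[Theorem 3.1]{YTP}, our contributions are the following.
\begin{itemize}
\item[(i)] Let $12\le\kappa\le\max\{\sqrt m,m/24\}$, and fix bounds on the
parameters. We construct one matrix $b$, with a unique solution
$(Z^*,L^*,S^*)$, such that every run from zero within these bounds satisfies
\[
\|S^k-S^*\|\ge\tfrac25\|S^*\|\,k^{-1/(p-2)}\quad\text{for all }k\ge1,
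\qquad\text{where } p\ge2^{N/64}.
\]
This is the exact order of the errors in both $L$ and $S$. For the standard
weights we obtain $p=256$ when $m=200$, and $p=65536$ when $m=400$.
\item[(ii)] For every $b$ and $N\ge2$, the errors are $O(k^{-1/(2^N-2)})$. So
in the range of (i) the worst-case exponent is $2^{-\Theta(N)}$. The standard
ratio $\kappa=\sqrt m$ is where the two regimes in \eqref{N} meet.
\item[(iii)] Both statements also hold for exact alternating minimization in
$L$ and $S$, and for the direct three-block ADMM in the order $L,S,Z$ with
penalty below $\sqrt3$.
\end{itemize}
The main result is (i). Its proof has two new ingredients. The first is a dual
solution, built from Hadamard matrices, that embeds a degenerate completion
problem in SPCP for prescribed weights. The second is an argument showing that
the run from zero is captured by a curve of approximate solutions and follows
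it forever. Part (ii) combines known techniques and shows that (i) is optimal
up to the constant $1/64$.

Section 2 describes the solution set of SPCP. Section 3 contains the upper and
lower bounds. Section 4 evaluates them in the setting of \cite{YTP}, and
Section 5 gives conclusions and two questions.

\section{Preliminaries}

We write $\|\cdot\|_2$ for the spectral norm, $\otimes$ for the Kronecker
product and $\mathbb S^n_+$ for the cone of positive semidefinite $n\times n$
matrices. The letters $c,C$ denote positive constants that may change from line
to line. We use Hoffman's bound \cite{Hoffman}: the distance to a nonempty
polyhedron is at most a constant times the violation of its defining
inequalities.

Problem \eqref{spcp} has solutions, and by strict convexity they all have the
same $Z$-component, which we denote by $W$. It is also the optimal multiplier,
and it satisfies $\|W\|_2\le\beta_1$ and $|W_{ij}|\le\beta_2$. Thus
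\[
\psi_1(L)=\beta_1\|L\|_*-\langle W,L\rangle,\qquad
\psi_2(S)=\beta_2\|S\|_1-\langle W,S\rangle
\]
are nonnegative. Let $\cK_1,\cK_2$ be their zero sets, which are closed convex
cones. By the optimality conditions, the set of optimal pairs is
\[
\cX=\{(L,S)\in\cK_1\times\cK_2:\ W+L+S=b\}.
\]
Conversely, any $W$ obeying the two norm bounds is the optimal multiplier for
every $b\in W+\cK_1+\cK_2$. If $(\bar L,\bar S)\in\cK_1\times\cK_2$,
$u\in\beta_1\partial\|L\|_*$ and $w\in\beta_2\partial\|S\|_1$, then
\begin{equation}\label{mono}
\langle u-W,L-\bar L\rangle\ge\psi_1(L),\qquad
\langle w-W,S-\bar S\rangle\ge\psi_2(S).
\end{equation}
Indeed, the first inner product equals
$\psi_1(L)+\beta_1\|\bar L\|_*-\langle u,\bar L\rangle$, and the second is
treated in the same way.

\begin{lemma}\label{lem:cones}
Let $n_0\ge0$ be the multiplicity of $\beta_1$ as a singular value of $W$, and
let $\beta_1UV^T$ be the corresponding part of its singular value
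decomposition. Then
\[
\cK_1=\{UYV^T:\ Y\in\mathbb S^{n_0}_+\},
\]
and $\cK_2$ consists of the matrices $S$ with $W_{ij}S_{ij}\ge0$ for all $i,j$
and $S_{ij}=0$ whenever $|W_{ij}|<\beta_2$. There is a constant $C$, depending
only on $W,\beta_1,\beta_2$, such that for all $L,S$,
\[
\dist(L,\cK_1)^2\le C\|L\|\,\psi_1(L),\qquad
\dist(S,\cK_2)^2\le C\|S\|\,\psi_2(S).
\]
\end{lemma}

\begin{proof}
The term $\beta_2|S_{ij}|-W_{ij}S_{ij}$ is zero if $S_{ij}$ obeys the stated
conditions, and is at least $c|S_{ij}|$ otherwise. Hence
$\dist(S,\cK_2)\le\min\{C\psi_2(S),\|S\|\}$, which proves the claims for
$\cK_2$.

Put $\hat W=W/\beta_1$ and $\varsigma=\|\hat W-UV^T\|_2<1$. Let
$L=\sum_is_iu_iv_i^T$ be a singular value decomposition, and put
$\epsilon_i=1-u_i^T\hat Wv_i$. Then $\psi_1(L)=\beta_1\sum_is_i\epsilon_i$, and
\[
\|u_i-\hat Wv_i\|^2\le2\epsilon_i,\qquad
1-2\epsilon_i\le\|\hat Wv_i\|^2\le1-(1-\varsigma^2)\|v_i-VV^Tv_i\|^2 .
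\]
With $x_i=V^Tv_i$ we get $v_i=Vx_i+O(\sqrt{\epsilon_i})$ and
$u_i=Ux_i+O(\sqrt{\epsilon_i})$. Therefore
\[
\Big\|L-U\Big(\sum_is_ix_ix_i^T\Big)V^T\Big\|
\le C\sum_is_i\sqrt{\epsilon_i}\le C\sqrt{\|L\|_*\psi_1(L)}.
\]
Since $\psi_1(UYV^T)=0$ for $Y\succeq0$, both claims for $\cK_1$ follow.
\end{proof}

\begin{definition}
The data matrix $b$ has an \emph{error bound of order $p$} if on every bounded
subset of $\cK_1\times\cK_2$ we have
$\dist((L,S),\cX)^p\le C\|W+L+S-b\|^2$ for some $C$.
\end{definition}

An error bound of order $p$ implies one of every larger order. The next lemma
applies Sturm's facial reduction argument \cite{Sturm}; see also
\cite{Lourenco}.

\begin{lemma}\label{lem:order}
Every $b$ has an error bound of order $\max\{4,2^N\}$.
\end{lemma}

\begin{proof}
We first show that, for a polyhedron $\cP$ of symmetric matrices that meets
$\mathbb S^n_+$, and for $Y$ in a bounded subset of $\mathbb S^n_+$,
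\begin{equation}\label{sturm}
\dist(Y,\cP\cap\mathbb S^n_+)\le C\epsilon^{2^{1-n}},\qquad
\epsilon=\dist(Y,\cP).
\end{equation}
For $n=1$ this is Hoffman's bound. Let $n\ge2$, and let $Y'$ be the projection
of $Y$ onto $\cP$. If $\cP$ contains some $Y_0\succeq cI$, then
$(cY'+\epsilon Y_0)/(c+\epsilon)$ lies in $\cP\cap\mathbb S^n_+$ and is within
$O(\epsilon)$ of $Y$. Otherwise, separation gives a nonzero $M\succeq0$ with
$\langle M,\cdot\rangle\le0$ on $\cP$. Let $\Pi$ be the projector onto
$\ker M$. Since $\langle M,Y\rangle=O(\epsilon)$, we have
$Y-\Pi Y\Pi=O(\sqrt\epsilon)$. The polyhedron
$\cP'=\{X\in\cP:X=\Pi X\Pi\}$ contains $\cP\cap\mathbb S^n_+$, and
$\dist(\Pi Y\Pi,\cP')=O(\sqrt\epsilon)$ by Hoffman's bound. If $\Pi=0$ we are
done. If not, \eqref{sturm} follows from the induction hypothesis on $\ker M$.

Now $n_0\beta_1^2\le\|W\|^2\le m^2\beta_2^2$ and $n_0\le m$, so $n_0\le N$. If
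$n_0=0$, then $\cK_1=\{0\}$ and the lemma is clear. Otherwise let
$\cP=\{Y=Y^T:b-W-UYV^T\in\cK_2\}$. For $(UYV^T,S)\in\cK_1\times\cK_2$,
Hoffman's bound gives $\dist(Y,\cP)\le C\|W+UYV^T+S-b\|$. By \eqref{sturm},
$b$ has an error bound of order $2^{n_0}$.
\end{proof}

\section{Worst-case rate of the relaxed inertial three-block AMA on SPCP}

On \eqref{spcp}, the relaxed inertial three-block AMA \cite[Section 4.1]{YTP}
starts from $(S^1,w^1)$ and $\Delta^1=0$, and computes
\begin{equation}\label{ama}
\left\{
\begin{aligned}
L^k&=\prox_{\frac{\beta_1}{\gamma}\|\cdot\|_*}(b-S^k-w^k+w^k/\gamma),
\qquad r^k=w^k+L^k+S^k-b,\\
\Delta^{k+1}&=\alpha_k\Delta^k-\gamma\lambda_kr^k,\\
y^{k+1}&=w^k+\gamma S^k-\gamma\lambda_kr^k+\alpha_{k+1}\Delta^{k+1},\\
S^{k+1}&=\prox_{\frac{\beta_2}{\gamma}\|\cdot\|_1}(y^{k+1}/\gamma),
\qquad w^{k+1}=y^{k+1}-\gamma S^{k+1}.
\end{aligned}\right.
\end{equation}
The variables $Z^{k+1}$, $L^{k+1}$ and $p^k$ of \cite{YTP} are our $w^k$, $L^k$
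and $\alpha_k\Delta^k$. We assume $w^1\in\beta_2\partial\|S^1\|_1$. This holds
for the \emph{zero start} $(S^1,w^1)=(0,0)$ used in \cite{YTP}. Fix
$\bar\varepsilon\in(0,1)$. We make the following assumptions.

\medskip
(A1) $0<\underline\gamma\le\gamma\le\overline\gamma<2\bar\varepsilon$, \
$0<\underline\lambda\le\lambda_k\le\overline\lambda<2-\bar\varepsilon$, \ and
$0\le\alpha_k\le\alpha<1$.

\smallskip
(A2) With $\nu=(2-\bar\varepsilon)/\overline\lambda-1>0$, one of the following
holds:

\qquad(a) $\alpha(1+\alpha)<\nu(1-\alpha)^2$;\qquad
(b) $\alpha_k\|\Delta^k\|^2\le\bar c/k^2$ for all $k$, with a constant $\bar c$.
\medskip

\noindent The sequences need not be monotone, and they may be chosen
adaptively.

\begin{remark}
The hypotheses of \cite[Theorem 3.1]{YTP} imply (A1) and (A2)(a). With the
constants $\sigma,\delta>0$ of that theorem and
$\Theta=\alpha(1+\alpha+\delta)+\sigma$, its upper bound on $\lambda_k$
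corresponds to $\nu=(\delta+\alpha)\Theta/(\delta-\alpha\Theta)$, where
$\delta>\alpha\Theta$. The quantity
$(\delta+\alpha)\Theta(1-\alpha)^2-\alpha(1+\alpha)(\delta-\alpha\Theta)$ is
strictly increasing in $\sigma$. At $\sigma=0$ it equals
$\alpha[x^2-\alpha(3+\alpha)x+\alpha(1+\alpha)^2]$ with
$x=(\delta+\alpha)(1-\alpha)$. This is nonnegative, because the quadratic has
discriminant $\alpha(\alpha(1+\alpha)^2-4)\le0$. Condition (A2)(b) is the usual
online rule for enforcing the summability hypothesis of
\cite[Theorem 3.2]{YTP}. We do not treat that hypothesis in full generality.
\end{remark}

For $\gamma=\lambda_k=1$ and $\alpha_k=0$, scheme \eqref{ama} becomes exact
alternating minimization in $L$ and $S$. We also consider the direct
three-block ADMM in the order $L,S,Z$, started with $Z^1=w^1$. It keeps
$Z^k=w^k$, and reads
\begin{equation}\label{admm}
\left\{
\begin{aligned}
L^{k+1}&=\prox_{\frac{\beta_1}{\gamma}\|\cdot\|_*}(b-S^k-w^k+w^k/\gamma),\\
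S^{k+1}&=\prox_{\frac{\beta_2}{\gamma}\|\cdot\|_1}(b-L^{k+1}-w^k+w^k/\gamma),\\
w^{k+1}&=w^k-\gamma r^{k+1},\qquad r^{k+1}=w^{k+1}+L^{k+1}+S^{k+1}-b.
\end{aligned}\right.
\end{equation}
For this scheme we set $\Delta^k=0$ and assume

\medskip
(A3) $0<\underline\gamma\le\gamma\le\overline\gamma<\sqrt3$.
\medskip

An \emph{admissible run} is a sequence generated by \eqref{ama} under (A1) and
(A2), or by \eqref{admm} under (A3). The numbers
$\bar\varepsilon,\underline\gamma,\overline\gamma,\underline\lambda,
\overline\lambda,\alpha,\bar c$ are the \emph{parameter bounds}.

\subsection{A comparison inequality and the upper bound}

Put $v^k=w^k-W$ and $\omega_k=\|v^k\|+\|\Delta^k\|$. Whenever $L^k$ is defined,
put
\[
\Psi_k=\psi_1(L^k)+\psi_2(S^k),\qquad
\mu_k=\Psi_k+\|v^k\|^2+\|r^k\|^2+\|\Delta^k\|^2 .
\]
Note that $\omega_k^2\le2\mu_k$. The next lemma compares a run on the data $b$
with a solution for the data $b+e$. It is the only property of the algorithms
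used afterwards. For the lower bound, it is essential that $\|S^l-\bar S\|$ and
$\|S^j-\bar S\|$ appear with the same coefficient.

\begin{lemma}\label{lem:compare}
There are $c_0,C_0>0$, depending only on the parameter bounds, with the
following property. Let $(\bar L,\bar S)\in\cK_1\times\cK_2$ and
$e=W+\bar L+\bar S-b$. Then every admissible run satisfies, for $1\le j\le l$,
\begin{equation}\label{compare}
\|S^l-\bar S\|^2+c_0\sum_{j<k<l}\mu_k
\le\big(\|S^j-\bar S\|+C_0\omega_j\big)^2+\frac{C_0}{j}+C_0(l-j)\|e\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Put $\sigma^k=S^k-\bar S$, so that $L^k-\bar L=r^k-v^k-\sigma^k-e$.

\emph{Scheme \eqref{ama}.} Let $\bar z=W+\gamma\bar S$, $y^1=w^1+\gamma S^1$,
$z^k=y^k-\alpha_k\Delta^k$ and $z^0=z^1$. Then
\[
\Delta^k=z^k-z^{k-1},\qquad z^{k+1}=y^k-\gamma\lambda_kr^k,\qquad
y^k-\bar z=v^k+\gamma\sigma^k .
\]
The proximal steps give $w^k-\gamma r^k\in\beta_1\partial\|L^k\|_*$ and
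$w^k\in\beta_2\partial\|S^k\|_1$. Adding the two inequalities \eqref{mono}, we
obtain
\[
\langle r^k,y^k-\bar z\rangle\ge\Psi_k+\|v^k\|^2-\gamma\langle r^k,v^k\rangle
+\gamma\|r^k\|^2+\langle v^k-\gamma r^k,e\rangle .
\]
The form $\|v\|^2-\gamma\langle r,v\rangle+\frac{\gamma\bar\varepsilon}{2}\|r\|^2$
is positive definite, uniformly under (A1). We expand $\|z^{k+1}-\bar z\|^2$,
absorb the term with $e$ by Young's inequality, and use
$\gamma^2\lambda_k(2-\bar\varepsilon-\lambda_k)\|r^k\|^2\ge\nu\|z^{k+1}-y^k\|^2$.
This gives
\begin{equation}\label{onestep}
\|z^{k+1}-\bar z\|^2\le\|y^k-\bar z\|^2-\nu\|z^{k+1}-y^k\|^2+\chi_k,
\end{equation}
where $\chi_k=C\|e\|^2-c(\Psi_k+\|v^k\|^2+\|r^k\|^2)$.

Nothing in \eqref{compare} depends on $\lambda_l$. We may therefore replace
$\lambda_l$ by $0$, so that $z^{l+1}=y^l$ and \eqref{onestep} holds for $k=l$
with $\chi_l=0$. Put $\phi_k=\|z^k-\bar z\|^2$. From the identity
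$\|y^k-\bar z\|^2=\phi_k+\alpha_k(\phi_k-\phi_{k-1})
+\alpha_k(1+\alpha_k)\|\Delta^k\|^2$ we get, for $j\le k\le l$,
\begin{equation}\label{rec}
\phi_{k+1}-\phi_k-\alpha_k(\phi_k-\phi_{k-1})\le B_k+\chi_k,
\end{equation}
where $B_k=\alpha_k(1+\alpha)\|\Delta^k\|^2-\nu\|\Delta^{k+1}-\alpha_k\Delta^k\|^2$.
We use a finite version of the weights of Attouch and Cabot \cite{AC}:
$\pi_l=1$ and $\pi_k=1+\alpha_{k+1}\pi_{k+1}$, so that
$1\le\pi_k\le1/(1-\alpha)$. Multiplying \eqref{rec} by $\pi_k$ and summing, we
find
\begin{equation}\label{summed}
\phi_{l+1}\le\phi_j+\alpha_j\pi_j(\phi_j-\phi_{j-1})
+\sum_{k=j}^l\pi_k(B_k+\chi_k).
\end{equation}

Under (A2)(a), Young's inequality gives
\[
\|\Delta^{k+1}-\alpha_k\Delta^k\|^2\ge
(1-\alpha)\big(\|\Delta^{k+1}\|^2-\alpha_k\|\Delta^k\|^2\big).
\]
After this substitution, the coefficient of $\|\Delta^{k+1}\|^2$ in
$\sum\pi_kB_k$, for $j\le k<l$, is
\[
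(\pi_k-1)\big(1+\alpha+\nu(1-\alpha)\big)-\pi_k\nu(1-\alpha)
\le\frac{\alpha(1+\alpha)}{1-\alpha}-\nu(1-\alpha)<0 .
\]
Under (A2)(b), we have directly
$B_k\le(2+\nu)\bar c/k^2-\frac\nu2\|\Delta^{k+1}\|^2$. In both cases,
\[
\sum_{k=j}^l\pi_kB_k\le C\|\Delta^j\|^2+\frac Cj-c\sum_{j<k\le l}\|\Delta^k\|^2 .
\]
Both $\sqrt{\phi_j}$ and $\sqrt{\phi_{j-1}}$ are at most
$\gamma\|\sigma^j\|+2\omega_j$, and they differ by at most $\omega_j$. Also
$\phi_{l+1}=\|v^l+\gamma\sigma^l\|^2\ge\gamma^2\|\sigma^l\|^2$ by \eqref{mono}.
Inserting these bounds in \eqref{summed} and dividing by $\gamma^2$ proves
\eqref{compare}.

\emph{Scheme \eqref{admm}.} We follow the computation in the proof of
\cite[Theorem 3.2]{LMZ}, keeping track of $e$. Write $v=v^{k+1}$,
$\dot w=w^{k+1}-w^k$ and $\dot S=S^{k+1}-S^k$. Then $r^{k+1}=-\dot w/\gamma$,
and
\[
w^{k+1}+\gamma\dot w+\gamma\dot S\in\beta_1\partial\|L^{k+1}\|_*,\qquad
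w^{k+1}+\gamma\dot w\in\beta_2\partial\|S^{k+1}\|_1 .
\]
With $\Phi_k=\|\sigma^k\|^2+(1+\gamma^{-2})\|v^k\|^2$, the sum of the
inequalities \eqref{mono} rearranges to
\begin{align*}
\tfrac\gamma2(\Phi_k-\Phi_{k+1})\ge{}&\Psi_{k+1}
+\tfrac1{2\gamma}\|\gamma\dot S+\dot w+\gamma v\|^2
+(1-\tfrac\gamma2)\|v\|^2-\langle v,\dot w\rangle+(1+\tfrac\gamma2)\|\dot w\|^2\\
&+\langle v+\gamma\dot w+\gamma\dot S,e\rangle .
\end{align*}
The quadratic form in $(v,\dot w,\dot S)$ is positive definite, uniformly under
(A3). Hence $\Phi_{k+1}+c\mu_{k+1}\le\Phi_k+C\|e\|^2$, and summation gives
\eqref{compare}.
\end{proof}

The passage from a H\"older error bound to a rate is well known for averaged
iterations \cite{BLT,DLW}. Lemma \ref{lem:compare} extends it to the present
schemes.

\begin{theorem}\label{thm:upper}
Suppose that $b$ has an error bound of order $p\ge4$. Then every admissible run
converges to some $(L^*,S^*)\in\cX$, and
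\[
\|L^k-L^*\|+\|S^k-S^*\|=O(k^{-1/(p-2)}).
\]
In particular, this holds for every $b$ with $p=\max\{4,2^N\}$.
\end{theorem}

\begin{proof}
By \eqref{compare} with $e=0$ and $j=1$, the iterates are bounded and
$R_i=\sum_{k\ge i}\mu_k$ is finite for $i\ge2$. By Lemma \ref{lem:cones},
$(L^k,S^k)$ is within $C\sqrt{\mu_k}$ of $\cK_1\times\cK_2$. Since
$W+L^k+S^k-b=r^k-v^k$, the error bound gives
$\dist((L^k,S^k),\cX)\le C\mu_k^{1/p}$.

Given $i\ge2$, choose $j\in[i,2i)$ with $\mu_j\le R_i/i$, and let
$(\bar L,\bar S)$ be the point of $\cX$ nearest to $(L^j,S^j)$. Then
\eqref{compare} yields
\begin{equation}\label{dyadic}
R_{2i}+\sup_{l\ge2i}\|S^l-\bar S\|^2\le C(R_i/i)^{2/p}+C/i .
\end{equation}
Let $a=2/(p-2)\le1$, so that $2(a+1)/p=a$. Then
$(2i)^aR_{2i}\le C(i^aR_i)^{2/p}+C$. As $2/p<1$, the numbers $i^aR_i$ are
bounded along the powers of two, and so $R_i=O(i^{-a})$ by monotonicity. By
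\eqref{dyadic}, $S^k$ converges at the rate $O(k^{-a/2})$. Since
$\|v^k\|^2+\|r^k\|^2\le R_k$, so does $L^k=b-w^k-S^k+r^k$. The limit lies in
$\cX$ because $\mu_k\to0$.
\end{proof}

\subsection{The lower bound}

Assume from now on that
\begin{equation}\label{range}
12\le\kappa\le\max\{\sqrt m,\ m/24\}.
\end{equation}
Let $h=\lceil\kappa^2/m\rceil$, let $q$ be the largest power of two with
$8q+8<\kappa^2/h^2$, and put
\begin{equation}\label{np}
n=q\Big\lfloor\frac{m}{8hq}\Big\rfloor,\qquad p=2^{n/2}.
\end{equation}
If $\kappa\le\sqrt m$ then $h=1$, and otherwise $h\le2\kappa^2/m$. In both
cases $\kappa/h\ge12$, so $q\ge16$. Also $8hq<\kappa^2/h\le m$. It follows that
\[
n\ge16,\qquad 8hn\le m,\qquad n\ge\frac m{16h}\ge\frac N{32}.
\]
Thus $p\ge\max\{256,2^{N/64}\}$, and $p\ge2^{m/32}$ when $\kappa\le\sqrt m$.

\begin{theorem}\label{thm:lower}
Assume \eqref{range}, define $p$ by \eqref{np}, and fix the parameter bounds.
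There is a matrix $b\in\mathbb R^{m\times m}$ such that the following hold.

{\rm(i)} Problem \eqref{spcp} has a unique solution $(W,L^*,S^*)$, with
$S^*\ne0$, and $b$ has an error bound of order $p$.

{\rm(ii)} Every admissible run from the zero start satisfies
\[
\|S^k-S^*\|\ge\tfrac25\|S^*\|\,k^{-1/(p-2)}\qquad\text{for all }k\ge1 .
\]
The same lower bound holds for $\|L^k-L^*\|$ for all large $k$.

{\rm(iii)} For every such run, both errors are $\Theta(k^{-1/(p-2)})$.
\end{theorem}

We construct $b$ in three steps and then analyze the runs.

\medskip\noindent\textbf{Step 1. A banded completion problem.}
This step is a variant of the chains of Sturm \cite{Sturm} and Tanigawa
\cite{Tanigawa}. Write $n=2d+2$, so that $p=2^{d+1}$. Name the standard basis
vectors of $\mathbb R^n$, in order,
\[
\be_1,\ba_1,\be_2,\ba_2,\dots,\be_d,\ba_d,\be_{d+1},\be_{d+2},
\]
and write $X[x,x']=x^TXx'$. For $t\in[0,1]$ put $\theta_d=t$ and
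$\theta_{j-1}=1-\sqrt{1-\theta_j^2}$ for $j=d,\dots,1$. Then
$0\le\theta_{j-1}\le\theta_j^2$, so $\theta_0\le t^{p/2}$. Define
$X(t)=P(t)^TP(t)\succeq0$ by
\[
P(t)\be_j=\be_j,\qquad
P(t)\ba_j=(1-\theta_{j-1})\be_j+\be_{j+1}+\theta_j\be_{j+2}.
\]
We have $X(t)[\ba_j,\ba_j]=2$ and $X(t)[\ba_j,\ba_{j+1}]=1$. Up to symmetry,
the only entries that depend on $t$ are
\[
X(t)[\ba_j,\be_j]=1-\theta_{j-1},\quad X(t)[\ba_j,\be_{j+2}]=\theta_j,\quad
X(t)[\ba_j,\ba_{j+2}]=\theta_j(1-\theta_{j+1}).
\]
Let $\Gamma$ be the symmetric $0$--$1$ matrix that marks all these positions
\emph{except} $(\ba_1,\be_1)$ and its transpose. It has zero diagonal, at most
four ones in each row, and no ones at distance more than four from the
diagonal. Let $D(t)$ agree with $X(t)-X(0)$ on the support of $\Gamma$ and
vanish elsewhere. Put $D_1=\ba_d\be_{d+2}^T+\be_{d+2}\ba_d^T$. Then
\begin{equation}\label{curve}
\|X(t)-X(0)-D(t)\|\le\sqrt2\,t^{p/2},\qquad
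\max_{i,j}|(D(t)-tD_1)_{ij}|\le t^2 .
\end{equation}

\begin{lemma}\label{lem:chain}
Let $X\succeq0$ and $0\le\epsilon\le1$. Suppose that the entries of $D=X-X(0)$
outside the support of $\Gamma$ are $O(\epsilon)$. Then
$D=tD_1+O(\epsilon^{4/p})$ for some real $t=O(\epsilon^{2/p})$.
\end{lemma}

\begin{proof}
The vectors $\bff_j=\ba_j-\be_j-\be_{j+1}$ lie in $\ker X(0)$. Put
$\xi_j=X[\bff_j,\bff_j]^{1/2}$. The diagonal of $X$ is bounded, so
$D\bff_j=X\bff_j=O(\xi_j)$. Expanding in the basis, we find
\[
\xi_j^2=-2D[\ba_j,\be_j]+O(\epsilon),\qquad
D[\ba_j,\bff_{j-1}]=-D[\ba_j,\be_j]+O(\epsilon),
\]
the latter for $j\ge2$. Hence $\xi_1^2=O(\epsilon)$, and for $j\ge2$ both
$D[\ba_j,\be_j]$ and $\xi_j^2$ are $O(\xi_{j-1}+\epsilon)$. By induction,
$\xi_j=O(\epsilon^{2^{-j}})$. For $x=\be_{j+2}$ or $x=\ba_{j+2}$ we have
$D[\ba_j,x]=D[\bff_j,x]+O(\epsilon)=O(\epsilon^{2^{-j}})$. So
$t=D[\ba_d,\be_{d+2}]$ is $O(\epsilon^{2^{-d}})$, and all entries of $D-tD_1$
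are $O(\epsilon^{2^{1-d}})$.
\end{proof}

\noindent\textbf{Step 2. The multiplier.}
Let $H_q$ be a Hadamard matrix of order $q$, that is, a $\pm1$ matrix with
$H_q^TH_q=qI$. It exists because $q$ is a power of two. Let
$H=I_{n/q}\otimes H_q$.

If $n=q$, put $F=0$. Otherwise define the $n\times n$ matrix $F$ as follows. In
the $i$th group of $q$ rows, place the first half of the columns of $H_q$ in
the $q/2$ columns that cyclically precede the $i$th diagonal block, and the
second half in the $q/2$ columns that cyclically follow it. All other entries
are zero. Then $F$ is a column permutation of $H$, and the supports of $F$ and
$H$ are disjoint. In both cases $\|F\|_2^2\le q$, and $H\pm F$ is nonzero in
the $i$th group of rows at every column within distance four of the $i$th
diagonal block. Note also that $\|\Gamma\|_2^2\le16\le q$.

With $\mathbf 1$ the all-ones vector in $\mathbb R^h$, define
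\[
\Omega=\mathbf 1\mathbf 1^T\otimes
\begin{pmatrix}
H+F&H+F&H-F&H-F\\
H-F&H-F&H+F&H+F\\
I+\Gamma&I-\Gamma&I+\Gamma&I-\Gamma\\
I-\Gamma&I+\Gamma&I-\Gamma&I+\Gamma
\end{pmatrix}.
\]
Its entries lie in $\{0,\pm1\}$. Using semicolons for vertical stacking, we
have $\Omega=\sum_{i=0}^2U_iV_i^T$, where
\begin{align*}
U_0&=\mathbf 1\otimes(H;H;I;I),& V_0&=\mathbf 1\otimes(I;I;I;I),\\
U_1&=\mathbf 1\otimes(F;-F;0;0),& V_1&=\mathbf 1\otimes(I;I;-I;-I),\\
U_2&=\mathbf 1\otimes(0;0;\Gamma;-\Gamma),& V_2&=\mathbf 1\otimes(I;-I;I;-I).
\end{align*}
Here $U_i^TU_j=V_i^TV_j=0$ for $i\ne j$, and $V_i^TV_i=4hI$. Moreover
$U_0^TU_0=h(2q+2)I$, while $U_i^TU_i\preceq2hqI$ for $i=1,2$. So the largest
singular value of $\Omega$ is $h\sqrt{8q+8}$. It has multiplicity exactly $n$,
and the corresponding part of $\Omega$ is $U_0V_0^T$.

By the choice of $q$, there is $s\in(0,1)$ with $(1+s^2)h^2(8q+8)=\kappa^2$.
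Put
\[
G=\begin{pmatrix}1&s\\s&-1\end{pmatrix},\qquad g=\sqrt{1+s^2},\qquad
W=\beta_2\,G\otimes\Omega .
\]
Here and below, matrices of order $8hn$ are padded with zeros to order $m$.
Since $G/g$ is orthogonal, $\|W\|_2=\beta_1$, and clearly
$|W_{ij}|\le\beta_2$. Lemma \ref{lem:cones} gives
\begin{equation}\label{K1}
\cK_1=\{(G\otimes U_0)\,Y\,(I_2\otimes V_0)^T:\ Y\in\mathbb S^{2n}_+\}.
\end{equation}
Since $s<1$, the cone $\cK_2$ consists of the matrices $\diag(S_1,S_2)$ such
that $S_1,S_2$ vanish wherever $\Omega$ does, and
\begin{equation}\label{K2}
\Omega_{ij}(S_1)_{ij}\ge0\ge\Omega_{ij}(S_2)_{ij}\qquad\text{for all }i,j.
\end{equation}

\medskip\noindent\textbf{Step 3. A curve of approximate solutions.}
For an $n\times n$ matrix $X$ put $\cA X=U_0XV_0^T$. This matrix has $HX$ in
the place of each block $H\pm F$ of $\Omega$, and $X$ in the place of each
block $I\pm\Gamma$. Let $\Omega^\circ$ be obtained from $\Omega$ by replacing
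each $I\pm\Gamma$ by $\pm\Gamma$. If $X$ vanishes outside the support of
$\Gamma$, then $\cA X$ vanishes outside the support of $\Omega^\circ$. This is
the purpose of $F$.

Let $E=\cA D_1\ne0$ and $\cE=I_2\otimes E$. Split $E=E_++E_-$, where $E_+$
keeps the entries that have the sign of the corresponding entry of $\Omega$,
and $E_-$ keeps the others. Let $\Pi_\pm$ be the projectors onto the
eigenspaces of $G$ for $\pm g$. For a small $\eta\in(0,1)$, to be chosen later,
and $0\le t\le\eta$, define
\begin{align*}
L(t)&=I_2\otimes\cA X(t)-2n\,\Pi_-\otimes\cA I,\\
S(t)&=\diag\big(\eta E_++4\eta^2\Omega^\circ,\ \eta E_--4\eta^2\Omega^\circ\big)
-I_2\otimes\cA D(t).
\end{align*}
From here on, the constants in $O(\cdot)$ may depend on $m,\beta_1,\beta_2$ and
the parameter bounds. They do not depend on $\eta$, $t$, the iteration index or
the run.

\begin{lemma}\label{lem:valley}
{\rm(i)} For $0\le t\le\eta$ we have $(L(t),S(t))\in\cK_1\times\cK_2$, and
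\[
L(t)+S(t)-L(0)-S(0)=O(t^{p/2}),\qquad S(t)=S(0)-t\cE+O(t^2).
\]

{\rm(ii)} Both $\|S(0)\|$ and $\|S(\eta)\|$ equal
$(2^{-1/2}+O(\eta))\,\eta\|\cE\|$.

{\rm(iii)} Let $(L,S)\in\cK_1\times\cK_2$ and
$\epsilon=\|L+S-L(0)-S(0)\|\le1$. Then there is a real $t=O(\epsilon^{2/p})$
such that
\[
L=L(0)+t\cE+O(\epsilon^{4/p}),\qquad S=S(0)-t\cE+O(\epsilon^{4/p}).
\]
\end{lemma}

\begin{proof}
(i) The trace of $X(t)$ is at most $2n$. Hence
\[
Y(t)=g^{-1}\big[\Pi_+\otimes X(t)+\Pi_-\otimes(2nI-X(t))\big]\succeq0,
\]
and $Y(t)$ represents $L(t)$ in \eqref{K1}. By \eqref{curve}, the matrix
$M=\cA D(t)-tE$ has entries of modulus at most $4t^2$, and it vanishes outside
the support of $\Omega^\circ$. The diagonal blocks of $S(t)$ are
\[
(\eta-t)E_+-tE_-+(4\eta^2\Omega^\circ-M),\qquad
(\eta-t)E_--tE_+-(4\eta^2\Omega^\circ+M).
\]
They satisfy \eqref{K2} term by term, so $S(t)\in\cK_2$. The two estimates
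follow from \eqref{curve}.

(ii) Up to $O(\eta^2)$, we have $S(0)=\eta\diag(E_+,E_-)$ and
$S(\eta)=-\eta\diag(E_-,E_+)$. Both leading terms have norm
$\eta\|E\|=\eta\|\cE\|/\sqrt2$.

(iii) Let $Y\succeq0$ represent $L$ in \eqref{K1}, and let $T_{ij}$ be the four
$n\times n$ blocks of $T=(G\otimes I)(Y-Y(0))$. The blocks of $L-L(0)$ are
$\cA T_{ij}$, and $\cA T_{ij}$ contains $T_{ij}$ as a submatrix. Since $S-S(0)$
is block diagonal, $T_{12}$ and $T_{21}$ are $O(\epsilon)$. Therefore
\[
g^2(Y-Y(0))=(G\otimes I)T=
\begin{pmatrix}T_{11}&sT_{22}\\sT_{11}&-T_{22}\end{pmatrix}+O(\epsilon).
\]
The left side is symmetric and $s>0$, so $T_{11}$, $T_{11}^T$ and $T_{22}$
agree up to $O(\epsilon)$.

Let $x$ be a unit vector with $Gx=gx$, and put
$X=g(x\otimes I)^TY(x\otimes I)\succeq0$. Then
$D=X-X(0)=(x\otimes I)^TT(x\otimes I)$, and so $T=I_2\otimes D+O(\epsilon)$.
Consequently,
\[
L-L(0)=I_2\otimes\cA D+O(\epsilon),\qquad
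S-S(0)=-I_2\otimes\cA D+O(\epsilon).
\]
Take a position $(i,j)$ with $\Gamma_{ij}=0$, and look at a copy of it inside a
block $I+\Gamma$ of $\Omega$. Both diagonal blocks of $S(0)$ vanish there. So
the entries of both diagonal blocks of $S$ at this position equal
$-D_{ij}+O(\epsilon)$. By the description of $\cK_2$, their product is
nonpositive. Hence $D_{ij}=O(\epsilon)$, and Lemma \ref{lem:chain} completes
the proof.
\end{proof}

The data matrix is
\begin{equation}\label{b}
b=W+\tau\big(L(0)+S(0)\big),\qquad\tau=\eta^{-2}.
\end{equation}
By Lemma \ref{lem:valley}, the approximate solution $\tau S(\eta)$ is closer to
the starting point $0$ than to the exact solution $\tau S(0)$. This is why the
run is captured by the curve.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We show that \eqref{b} works for all sufficiently small $\eta$. The optimal
multiplier is $W$, and $(L^*,S^*)=\tau(L(0),S(0))\in\cX$.
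Lemma \ref{lem:valley}(iii) gives uniqueness and an error bound of order $p$,
and Lemma \ref{lem:valley}(ii) gives $S^*\ne0$. This proves (i). Part (iii)
follows from (i), (ii) and Theorem \ref{thm:upper}. It remains to prove (ii).

Fix an admissible run from zero, so that $\omega_1=\|W\|$. Put
$\rho=\tau\|\cE\|$, and note that $\rho\eta=\|\cE\|/\eta$. By
Lemma \ref{lem:valley}(ii), $\|S^*\|=(2^{-1/2}+O(\eta))\rho\eta$. Applying
\eqref{compare} with $j=1$ and $(\bar L,\bar S)=(L^*,S^*)$, we get
\begin{equation}\label{global}
\|S^l-S^*\|^2+c_0\sum_{1<k<l}\mu_k\le(2^{-1/2}+O(\eta))^2\rho^2\eta^2
\qquad(l\ge1).
\end{equation}
In particular, $S^k$ and $L^k=b-w^k-S^k+r^k$ are $O(\tau)$ for $k\ge2$.

For $j\ge1$ and $0<t\le\eta$ define
\[
Q(j,t)=\frac1{\rho t}
\Big[\big(\|S^j-\tau S(t)\|+C_0\omega_j\big)^2+\frac{C_0}j\Big]^{1/2}.
\]
By Lemma \ref{lem:valley}(ii), $Q(1,\eta)=2^{-1/2}+O(\eta)$.

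\smallskip
\emph{Claim.} Let $\eta$ be small enough, and suppose that $Q=Q(j,t)\le3/4$.
Then there are $j'\ge j+\eta t^{2-p}$ and $t'\in(0,\eta]$ such that
\begin{gather}
\|S^k-S^*\|\ge(1-Q-O(\sqrt\eta))\rho t\qquad(j\le k\le j'),\label{cl1}\\
\mu_k=O(Q^2+\eta)\rho^2t^2\qquad(j<k\le j'),\label{cl2}\\
t'\ge(1-Q-O(\sqrt\eta))\,t,\qquad Q(j',t')=O(\sqrt\eta).\label{cl3}
\end{gather}

To prove the claim, let $K=\lceil\eta t^{2-p}\rceil\le2\eta t^{2-p}$. We apply
\eqref{compare} to $\tau(L(t),S(t))$, for which $e=O(\tau t^{p/2})$. This gives
\begin{equation}\label{window}
\|S^l-\tau S(t)\|^2+c_0\sum_{j<k<l}\mu_k\le(Q^2+O(\eta))\rho^2t^2
\qquad(j\le l\le j+2K).
\end{equation}
Hence there is $j'\in[j+K,j+2K)$ with
\[
\mu_{j'}=O(\tau^2t^2/K)=O(\tau^2t^p/\eta).
\]
Since $\|\tau S(t)-S^*\|=(1+O(\eta))\rho t$, inequality \eqref{window} also
gives \eqref{cl1} and \eqref{cl2}.

Let $(L,S)$ be the projection of $(L^{j'},S^{j'})/\tau$ onto
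$\cK_1\times\cK_2$. By Lemma \ref{lem:cones}, the squared distance between
these two pairs is
\[
O(\mu_{j'}/\tau)=O(t^p/\eta^3)=O(t^{p-3}).
\]
Moreover, $(L^{j'}+S^{j'})/\tau-L(0)-S(0)=(r^{j'}-v^{j'})/\tau$ has squared
norm $O(t^{p-1})$. So Lemma \ref{lem:valley}(iii) applies with
$\epsilon=O(t^{(p-3)/2})$, and $\epsilon^{4/p}=O(t^{2-6/p})=O(t^{3/2})$. We
obtain a real number $t'$ with
\begin{equation}\label{recentre}
S^{j'}=\tau\big(S(0)-t'\cE+O(t^{3/2})\big).
\end{equation}
Comparing \eqref{recentre} with \eqref{window} gives
$|t'-t|\le(Q+O(\sqrt\eta))t$. This proves the first part of \eqref{cl3}, and
shows that $t/5\le t'\le2t$. Comparing \eqref{recentre} with \eqref{global}
gives $t'\le(2^{-1/2}+O(\sqrt\eta))\eta\le\eta$. Finally, each of the three
numbers
\[
\|S^{j'}-\tau S(t')\|,\qquad\omega_{j'}\le\sqrt{2\mu_{j'}},\qquad
(j')^{-1/2}\le K^{-1/2}
\]
is $O(\tau t^{3/2})$. Thus $Q(j',t')=O(\sqrt t)=O(\sqrt\eta)$, and the claim is
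proved.

\smallskip
The constants in the claim do not depend on $(j,t)$. For small $\eta$ we can
therefore apply it repeatedly, starting from $(j_0,t_0)=(1,\eta)$. We obtain
pairs $(j_i,t_i)$ with $j_i$ strictly increasing. For $i\ge1$ they satisfy
\[
Q(j_i,t_i)=O(\sqrt\eta),\qquad
t_i\ge(1-2^{-1/2}-O(\sqrt\eta))\,t_{i-1},\qquad
j_i\ge\eta\,t_{i-1}^{2-p}\ge(\eta/t_{i-1})^{p-2}.
\]
Let $i\ge1$ and $j_i<k\le j_{i+1}$. Then $t_{i-1}\ge\eta k^{-1/(p-2)}$, and
\eqref{cl1} gives
\begin{equation}\label{final}
\|S^k-S^*\|\ge(1-O(\sqrt\eta))\rho t_i
\ge(1-2^{-1/2}-O(\sqrt\eta))\,\rho\eta\,k^{-1/(p-2)}.
\end{equation}
For $1\le k\le j_1$, the last lower bound follows directly from \eqref{cl1}
with $(j,t)=(1,\eta)$. Hence, for all $k\ge1$,
\[
\|S^k-S^*\|\ge(\sqrt2-1-O(\sqrt\eta))\,\|S^*\|\,k^{-1/(p-2)},
\]
and $\sqrt2-1>2/5$. For $i\ge1$ and $j_i<k\le j_{i+1}$, \eqref{cl2} shows that
\[
(L^k-L^*)+(S^k-S^*)=r^k-v^k=O(\sqrt\eta)\,\rho t_i .
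\]
So \eqref{final} also holds for $\|L^k-L^*\|$ when $k>j_1$. This proves (ii).
\end{proof}

\begin{remark}
Fix one of the methods and an admissible rule for its parameters. Let $a^*$ be
the supremum of the exponents $a$ such that, for every $b$, the run from zero
converges at the rate $O(k^{-a})$. Under \eqref{range},
Theorems \ref{thm:upper} and \ref{thm:lower} give
\[
2^{N/64}\le2+1/a^*\le2^N .
\]
If instead $\kappa>m/24$, then $N<576$, and Theorem \ref{thm:upper} bounds
$a^*$ below by an absolute constant.
\end{remark}

\begin{remark}
The example also limits the conditioning of SPCP itself. The pair
$\tau(L(t),S(t))$ is optimal for data $b+e$ with $e=O(\tau t^{p/2})$, and its
distance from $(L^*,S^*)$ is of order $\tau t$. So the solution set satisfies
no upper H\"older estimate at $b$ with exponent larger than $2/p$. For the data
$b$, the same pair with $Z=W-e$ is feasible and exceeds the optimal value by
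exactly $\frac12\|e\|^2$. Hence quadratic growth fails, as does growth of any
order below $p$.
\end{remark}

\section{Application to the standard weights}

The experiments of \cite{YTP} use $\kappa=\sqrt m$ and $m\in\{200,400,500\}$.
The four AMA variants in \cite[Table 3]{YTP} have $\gamma=0.0005$,
$\bar\varepsilon=0.00026$, and
\[
(\overline\lambda,\alpha)=(1,0),\quad(1.5,0),\quad(1.25,0.15),\quad(1.5,0.005).
\]
Each satisfies (A1) and (A2)(a), and this $\gamma$ satisfies (A3). Since
\eqref{b} works for all small $\eta$, a single matrix $b$ of each size serves
for all four variants and for \eqref{admm}. Table \ref{tab} lists the resulting
bounds. Its entries follow from Theorem \ref{thm:lower} and are not
experimental.

\begin{table}[htbp]
\centering
\caption{Runs from zero on the data \eqref{b} with $\beta_2=\beta_1/\sqrt m$.
The last column bounds the number of iterations needed to reach
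$\|S^k-S^*\|\le0.2\|S^*\|$.}\label{tab}
\smallskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|ccc|c|c}
\hline
$m$&$q$&$n$&$p$&Exact order of the error&Iterations\\
\hline
$200$&$16$&$16$&$256$&$k^{-1/254}$&$\ge2^{254}$\\
$400$, $500$&$32$&$32$&$65536$&$k^{-1/65534}$&$\ge2^{65534}$\\
\hline
\end{tabular}
\end{table}

These matrices are degenerate by design, so the table does not conflict with
the fast convergence observed on random data. It shows that any explanation of
that behaviour must use an assumption on $b$.

\section{Conclusions}

For $12\le\beta_1/\beta_2\le\max\{\sqrt m,m/24\}$, the worst-case convergence
exponent of the relaxed inertial three-block AMA on SPCP is $2^{-\Theta(N)}$
under (A1) and (A2), where $N=\min\{m,(m\beta_2/\beta_1)^2\}$. The same holds
for the direct ADMM \eqref{admm} with $\gamma<\sqrt3$. In particular, the
convergence theorem of \cite{YTP} cannot be improved to a linear rate, or to a
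power rate with an exponent independent of the dimension, even for SPCP with
the standard weights and the zero start. Two questions remain open.

\medskip
\noindent\textbf{Question 1.} \textit{For $\beta_2=\beta_1/\sqrt m$ and
$m\ge144$, our bounds place $\log_2(2+1/a^*)$ between $m/32$ and $m$. What is
its asymptotic value?}

\medskip
\noindent\textbf{Question 2.} \textit{Is the exponent $2^{-\Theta(m)}$ for
every fixed ratio $\beta_1/\beta_2\in(1,12)$?}

\end{document}
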